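\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\Rs}{\mathcal{R}^{\mathrm{sto}}}

\title{Tight Variance-Adaptive Regret for Best-of-Three-Worlds\\ Linear Bandits via Lewis Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a best-of-three-worlds linear bandit algorithm whose variance-adaptive regret has the optimal dependence on the dimension $d$ and the number of actions $K\le\infty$. Let $q=\min\{d+1,\log\frac{eK}{d+1}\}$. In stochastic environments with variance $\sigma^2$ and minimum gap $\Dm$, the regret over $T$ rounds is $O((\frac{\sigma^2}{\Dm}+1)dq\log T)$, and it grows with the square root of the amount of corruption. In adversarial environments the leading term is $O(\sqrt{dqV\log T})$, where $V$ is the least of the horizon, the loss of the best action, the quadratic variation and the path-length. The factor $dq$ replaces the factor $d^2\vartheta$ of Ito and Takemura, which is of order $d^3$ in general. We also prove that every algorithm with $T^{1-\Omega(1)}$ regret against adaptive adversaries suffers $\Omega(\frac{\sigma^2}{\Dm}dq\log T)$ regret on some stochastic instance. This is larger than the instance-optimal rate by a factor of order $q$, so instance optimality is incompatible with adversarial robustness. The algorithm is optimistic follow-the-regularized-leader with a potential built from Lewis weights.
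\end{abstract}

\section{Introduction}
This paper studies linear bandits in environments of unknown type. In each of $T$ rounds, a player selects $a_t$ from a set $\cA\subseteq\re^d$ of $K\le\infty$ actions and sees only its loss $f_t(a_t)=\ip{\ell_t}{a_t}+\varepsilon_t(a_t)\in[-1,1]$. The goal is to minimize the regret $R_T=\max_{a\in\cA}R_T(a)$, where $R_T(a)=\E[\sum_{t=1}^T(f_t(a_t)-f_t(a))]$.

The achievable regret depends on how the losses arise. In \emph{stochastic} environments, $\ell_t$ is constant, and the optimal regret under unit-variance Gaussian noise is asymptotically $c^*\log T$ for an instance-dependent $c^*=O(d/\Dm)$ \citep{LS17}. In \emph{adversarial} environments, $O(\sqrt{dT\log K})$ and $O(d\sqrt{T\log T})$ are achievable \citep{BCK12}. A \emph{best-of-three-worlds} (BOTW) algorithm handles both cases, and also \emph{corrupted} stochastic environments, without being told which it faces.

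\citet{IT23a} showed that a BOTW algorithm can also exploit easy data within each regime. Their stochastic bound scales with the noise variance, and their adversarial bounds scale with the loss of the best action, the quadratic variation or the path-length. These bounds carry a factor $d^2\vartheta$, where $\vartheta\ge1$ is the parameter of a self-concordant barrier and is of order $d$ in general. Other BOTW algorithms reduce this factor to $d^2$ or $d\log K$ \citep{DWZ23,IT23b,ITH24}, and \citet{ZT26} recently obtained the stochastic rate $O(c^*\log K\log T)$. However, none of these sharper bounds adapts to the variance or to the loss sequence.

Two questions remain. Can the sharper factors be combined with this adaptivity? And is the extra $\log K$ or $d$, relative to purely stochastic algorithms, necessary?

\subsection{Contribution of this work}
We answer both questions affirmatively. Table~\ref{tab:par} lists the parameters.

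\begin{theorem}[informal]\label{thm:main}
In adversarial environments, Algorithm~\ref{alg} has regret
\[
O\Big(\sqrt{dq\min\{T,L^*,Q,P\}\log T}+dq\log T\Big),
\]
where $L^*$ applies to nonnegative losses and $Q,P$ apply to noiseless ones. In stochastic environments with corruption level $C\ge0$, its regret is
\[
O\big(\Rs+\sqrt{C\Rs}\big),\qquad \Rs=\Big(\frac{\sigma^2}{\Dm}+1\Big)dq\log T .
\]
Conversely, for all large $d$ and all $K>d$, there are stochastic instances on which every algorithm with adversarial regret $T^{1-\Omega(1)}$ has regret $\Omega(\frac{\sigma^2}{\Dm}dq\log T)$ as $T\to\infty$.
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Parameters.}\label{tab:par}
\begin{tabular}{ll}
\toprule
$q$ & $\min\{d+1,\log(eK/(d+1))\}$, where $K=|\cA|\le\infty$\\
$\Dm$ & $\inf_{a\ne a^*}\Delta(a)$, where $\Delta(a)=\ip{\ell^*}{a-a^*}$\\
$\sigma^2$ & bound on the conditional second moment of $\varepsilon_t(a)$\\
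$c^*$ & instance-optimal constant, defined in \eqref{eq:cstar}\\
$L^*$ & $\min_{a\in\cA}\E[\sum_t f_t(a)]$\\
$Q$ & $\min_{\ell}\E[\sum_t\|\ell_t-\ell\|_2^2]$\\
$P$ & $\E[\sum_{t<T}\|\ell_{t+1}-\ell_t\|_2]$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[t]
\centering\footnotesize
\caption{Leading terms of regret bounds, up to constants. Here $V=\min\{T,L^*,Q,P\}$.}\label{tab:cmp}
\begin{tabular}{lcc}
\toprule
Reference & Stochastic & Adversarial\\
\midrule
\citet{Ito21} & & $d\sqrt V(\log T)^2$\\
\citet{Lee21} & $c^*\log(KT)\log T$ & $\sqrt{dT}\log(KT)$\\
\citet{IT23a} & $(d\sigma^2/\Dm+1)d\vartheta\log T$ & $d\sqrt{\vartheta V\log T}$\\
\citet{DWZ23,IT23b} & $d^2\log T/\Dm$ & $d\sqrt{T\log T}$\\
\citet{DWZ23,ITH24} & $d\log K\log T/\Dm$ & $\sqrt{dT\log K}$\\
\citet{ZT26} & $c^*\log K\log T$ & $\sqrt{dT\log K}$\\
\midrule
\textbf{Theorems \ref{thm:adv} and \ref{thm:sto}} & $(\sigma^2/\Dm+1)dq\log T$ & $\sqrt{dqV\log T}$\\
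\textbf{Theorem \ref{thm:ext}} & $(\sigma^2c^*+\sqrt{dc^*})\min\{d,\log K\}\log T$ & also $\sqrt{dT\log K}$\\
\textbf{Theorems \ref{thm:lbs} and \ref{thm:lba}} (lower bounds) & $\sigma^2dq\log T/\Dm$ & $d\sqrt{T\log T}$ ($K=\infty$)\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:cmp} compares these bounds with earlier ones. Relative to \citet{IT23a} with $\vartheta=\Theta(d)$, the factor $d^3$ drops to $d^2$ for arbitrary action sets, to $d\log d$ for polynomially many actions, and to $d$ for $O(d)$ actions. The data-dependent bounds also improve on those of \citet{Ito21}, whose algorithm has no stochastic guarantee.

Two extensions cover the remaining entries of the table (Theorem~\ref{thm:ext}). The first adds the worst-case bound of any given algorithm, such as $O(\sqrt{dT\log K})$. The second attains the asymptotic rate $(\sigma^2c^*+\sqrt{dc^*})\min\{d,\log K\}\log T$. Since $c^*\ge d-1$, this is never of larger order than the leading term of \citet{ZT26}. It is smaller when $\log K\gg d$, or when $\sigma\ll1$ and $c^*\gg d$.

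The stochastic lower bound concerns the gap to $c^*\log T$ that \citet{IT23a} left open, and shows that this gap cannot be closed against adaptive adversaries. In particular, the $\log K$ in the bounds of \citet{DWZ23}, \citet{ITH24} and \citet{ZT26} is necessary for $d^2\le K\le e^d$. We also show that the minimax adversarial regret over compact action sets is $\Theta(d\sqrt{T\log T})$, including the logarithm. For general action sets, Algorithm~\ref{alg} is therefore optimal up to constants in both regimes. To our knowledge, both lower bounds are new.

The algorithm samples actions with probability $w(a)/s(a)$, where $s(a)$ is a rescaled estimate of the cumulative gap and $w$ consists of Lewis weights of the vectors $(a,1)/s(a)$. This makes the local norm of the loss estimator at most a \emph{constant} times the prediction error, for every outcome of the sampling. In the algorithm of \citet{IT23a}, the corresponding factor is $d$. We keep their form of learning rate, their loss predictor and their self-bounding argument.

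\subsection{Limitation of this work and future work}
Our results concern regret only, and we give no polynomial-time implementation for exponentially large action sets. The additive term $dq\log T$ can exceed the term $d\vartheta\log T$ of \citet{IT23a} on special sets such as the ball. We do not claim that the corruption term or the data-dependent bounds are tight. For multi-armed bandits, \citet{Zha26} has removed the logarithm from the first-order bound.

Our $c^*$-dependent bound has an $o(\log T)$ remainder and is for uncorrupted environments. The bound of \citet{ZT26} has a constant remainder and tolerates corruption. Finally, the stochastic lower bound uses an adversary that reacts to past actions and losses. We leave the case of oblivious adversaries open.

\section{Preliminary}
\subsection{Problem setup}
The horizon $T\ge3$ and the compact set $\cA$ are known. The set $\cA$ lies in the Euclidean unit ball, and its convex hull $\cX$ has nonempty interior. At the start of round $t$, the environment chooses the distribution of $f_t:\cA\to[-1,1]$, possibly using all past actions and losses. Let $\E_t$ be the expectation conditional on everything up to this choice. Under $\E_t$, the function $f_t$ is independent of the player's random draws in round $t$, and
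\[
f_t(a)=\ip{\ell_t}{a}+\varepsilon_t(a),\qquad \|\ell_t\|_2\le1,\qquad \E_t[\varepsilon_t(a)]=\xi_t\quad(a\in\cA).
\]
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

\paragraph{Adversarial regime} Nothing more is assumed.

\paragraph{Stochastic regime with adversarial corruption} There are $\ell^*$ in the unit ball and $C\ge0$ such that $\sum_t\|\ell_t-\ell^*\|_2\le C$. Let $a^*$ minimize $\ip{\ell^*}{a}$ over $\cA$. Let $\sigma_t^2$ be constants with $\E_t[\varepsilon_t(a)^2]\le\sigma_t^2$ for all $a$, and put $\sigma^2=\max_t\sigma_t^2$.

\paragraph{Stochastic regime} The $f_t$ are i.i.d., so $C=0$. For finite $\cA$ and unique $a^*$, put $H_\nu=\sum_a\nu_aaa^\top$. The constant of \citet{LS17} is
\begin{equation}\label{eq:cstar}
c^*=\inf\Big\{\sum_a\nu_a\Delta(a)\ \Big|\ \nu\ge0,\ H_\nu\succ0,\ \|a\|_{H_\nu^{-1}}^2\le\Delta(a)^2/2\ \text{ for } a\ne a^*\Big\},
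\end{equation}
where $\|x\|_M=\sqrt{x^\top Mx}$. Every feasible $\nu$ satisfies $d=\sum_a\nu_a\|a\|^2_{H_\nu^{-1}}\le1+\sum_a\nu_a\Delta(a)$, so $c^*\ge d-1$.

\subsection{Affine functions and Lewis weights}
Put $n=d+1$ and $\bar x=(x,1)\in\re^n$. We identify $h\in\re^n$ with the affine function $h(x)=\ip{h}{\bar x}$, and $m\in\re^d$ with $(m,0)$. The constant function one is $\one=(0,\dots,0,1)$. Let $\cS$ be the open cone of affine functions that are positive on $\cX$.

For $r\ge2$ and a finite measure $\nu$ on $\cX$ that is not concentrated on a hyperplane, define
\[
F_r(\nu)=\min_{M\succ0}\Big\{-\frac12\log\det M+\frac1r\int\|\bar x\|_M^r\,d\nu\Big\}.
\]
With $M$ the minimizer, the \emph{Lewis measure} of $\nu$ is $d\omega=\|\bar x\|_M^r\,d\nu$. Identity \eqref{eq:lewis} below is due to \citet{Lew78}.

\begin{lemma}\label{lem:lewis}
The minimizer exists and is unique, and
\begin{equation}\label{eq:lewis}
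\int\frac{\bar x\bar x^\top}{\|\bar x\|_M^2}\,d\omega=M^{-1},\qquad\omega(\cX)=n.
\end{equation}
For every continuous $\phi>0$ on $\cX$, we have
$\frac1r\int\log\phi\,d\omega\le F_r(\phi\nu)-F_r(\nu)\le\frac1r\int(\phi-1)\,d\omega$.
\end{lemma}

We also use the inequality
\begin{equation}\label{eq:scalar}
\frac{(1+y)^{-r}-1}{r}\le-y+2ry^2\qquad\Big(r\ge2,\ |y|\le\frac1{4r}\Big).
\end{equation}
It follows from Taylor's theorem, since the second derivative of the left side is at most $(r+1)(1-\frac1{4r})^{-2r}\le2(r+1)$.

\section{Algorithm}
The algorithm is optimistic follow-the-regularized-leader (FTRL) \citep{RS13}, written in terms of a potential on losses. Pseudocode is in Appendix~\ref{app:code}.

\paragraph{Potential $\Phi$ and weights $w_s$}
Put $\rho=2q\ge2$. For $s\in\cS$, we define a number $\Phi(s)$ and a measure $w_s$ on $\cX$. If $q<n$, let $\#$ be the counting measure on $\cA$ and set
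\begin{equation}\label{eq:fin}
\Phi(s)=F_\rho(s^{-\rho}\,\#)-\frac nK\sum_{a\in\cA}\log s(a),\qquad w_s=\omega+\frac nK\,\# .
\end{equation}
If $q=n$, let $dx$ be the Lebesgue measure on $\cX$ and set
\begin{equation}\label{eq:inf}
\Phi(s)=F_n(s^{-2n}\,dx),\qquad w_s=2\omega .
\end{equation}
In each case, $\omega$ is the Lewis measure of the argument of $F$. Definition \eqref{eq:fin} is a variant of the Lewis-weight barrier of \citet{LeeS19}, applied to the cone $\cS$ instead of the action set. The analysis needs only the following properties.

\begin{lemma}\label{lem:pot}
Let $s,s'\in\cS$ and $N_s=\int\bar x\bar x^\top s(x)^{-2}\,dw_s$. Then $w_s(\cX)=2n$, $N_s\succ0$, and
\begin{gather}
-\int\log\frac{s'}{s}\,dw_s\ \le\ \Phi(s')-\Phi(s)\ \le\ \int\frac{(s'/s)^{-\rho}-1}{\rho}\,dw_s,\label{eq:sand}\\
\|\bar x/s(x)\|_{N_s^{-1}}\le16\qquad\text{for all }x\in\cX.\label{eq:lev}
\end{gather}
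\end{lemma}

\paragraph{Sampling distribution $p_t$}
For $L\in\re^n$, define a smoothed minimum of $L$ over $\cX$ by
\begin{equation}\label{eq:psi}
\Psi(L)=\max_{\lambda<\min_{\cX}L}\{\lambda-\Phi(L-\lambda\one)\}+2n+\Phi(2n\one).
\end{equation}

\begin{lemma}\label{lem:psi}
The maximum in \eqref{eq:psi} is attained. Let $\lambda$ be the largest maximizer and put $s=L-\lambda\one$. Then $dp=dw_s/s$ is a probability measure. Writing $x(L)$ for its mean, we have:
\begin{itemize}
\item[(i)] $\Psi(0)=0$, and $\Psi(L+h)\le\Psi(L)+h(x(L))$ for all $h$;
\item[(ii)] $\Psi(L+h)\ge\Psi(L)+h(x(L))-2\rho\|h\|_{N_s}^2$ if $\|h\|_{N_s}\le1/(64\rho)$;
\item[(iii)] $\Psi(L)\le L\big((1-\frac1T)a+\frac1Tx(0)\big)+2n\log T$ for all $a\in\cA$.
\end{itemize}
\end{lemma}

Let $L_{t-1}=\sum_{i<t}\hat\ell_i$ be the cumulative loss estimate, $m_t$ a loss prediction and $\beta_t$ a learning rate parameter. We write $s_t$, $p_t$ and $x_t$ for the function, the measure and the mean that Lemma~\ref{lem:psi} assigns to $L=(L_{t-1}+m_t)/\beta_t$, and put $N_t=N_{s_t}$.

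\paragraph{Action $a_t$ and loss estimator $\hat\ell_t$}
Draw $y_t\sim p_t$, and then draw $a_t\in\cA$ with conditional mean $y_t$ by a fixed rule. In case \eqref{eq:fin}, simply take $a_t=y_t$. Draw an independent copy $(y_t',a_t')$ of this pair. Only $a_t$ is played. Put $b_t=1$ if $a_t\ne a'_t$ and $b_t=0$ otherwise, and set
\begin{equation}\label{eq:est}
\hat\ell_t=m_t+b_t\big(f_t(a_t)-\ip{m_t}{a_t}\big)\big(k_t(y_t)-k_t(y'_t)\big),\qquad k_t(y)=\frac{N_t^{-1}\bar y}{s_t(y)}.
\end{equation}
When play concentrates on one action, $b_t$ is usually zero. This takes the place of the scaled-up sampling of \citet{IT23a} and needs no reference point.

\paragraph{Learning rate parameter $\beta_t$}
Let $g_t(m)=b_t(\ip{m}{a_t}-f_t(a_t))^2$ and $G_t=\sum_{i\le t}g_i(m_i)$. We use
\begin{equation}\label{eq:beta}
\beta_t=2^{12}\rho+16\sqrt{\frac{\rho\,G_{t-1}}{n\log T}} .
\end{equation}

\paragraph{Optimistic prediction $m_t$}
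Set $m_1=0$. With $\mathrm{proj}$ the projection onto the unit ball of $\re^d$, let
\begin{equation}\label{eq:m}
m_{t+1}=\mathrm{proj}\big(m_t-b_t(\ip{m_t}{a_t}-f_t(a_t))a_t\big).
\end{equation}

\paragraph{Computational complexity}
Each round requires a one-dimensional concave maximization over $\lambda$. Each evaluation of $\Phi$ is a convex program in an $n\times n$ matrix, involving a sum over $\cA$ or an integral over $\cX$. We assume that these problems are solved exactly.

\section{Analysis}
Throughout, $\Gamma=\rho n\log T=\Theta(dq\log T)$.

\subsection{Regret bounds for the proposed algorithm}
\begin{theorem}[Adversarial regime]\label{thm:adv}
Let $W=\E[\sum_t\varepsilon_t(a_t)^2]$. Algorithm~\ref{alg} satisfies
\[
R_T=O\Big(\sqrt{dq\log T\cdot\min\{T,\,Q+W,\,P+W\}}+dq\log T\Big).
\]
If all losses are nonnegative, it also satisfies $R_T=O(\sqrt{dqL^*\log T}+dq\log T)$.
\end{theorem}

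\begin{theorem}[Corrupted stochastic regime]\label{thm:sto}
Algorithm~\ref{alg} satisfies
\[
R_T=O\Big(\sqrt{\textstyle(C+\sum_t\sigma_t^2)\,dq\log T}+dq\log T\Big).
\]
If $\Dm>0$, it also satisfies
\[
R_T=O\left(\Big(\frac{\sigma^2}{\Dm}+1\Big)dq\log T+\sqrt{\Big(\frac{\sigma^2}{\Dm}+1\Big)C\,dq\log T}\right).
\]
\end{theorem}

\begin{theorem}[Extensions]\label{thm:ext}
(a) Suppose that some algorithm has regret at most $B$ in every adversarial environment on $\cA$. Then a variant of Algorithm~\ref{alg} satisfies Theorems~\ref{thm:adv} and~\ref{thm:sto} as well as $R_T=O(B+dq\log T)$.

(b) Let $d\ge2$ and $K<\infty$, and consider environments with $\xi_t=0$. Fix any sequence $1\le\gamma_T\to\infty$. A further variant satisfies all the preceding bounds with an additional term $O(\gamma_T\log T)$. In every stochastic environment with a unique optimal action, it also satisfies
\[
\limsup_{T\to\infty}\frac{R_T}{\log T}=O\Big(\big(\sigma^2c^*+\sqrt{dc^*}\big)\min\{d,\log K\}\Big).
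\]
\end{theorem}
In (a), exponential weights on the vectors $\bar a$ gives $B=O(\sqrt{dT\log K})$. See \citet{BCK12}, and \citet[Lemma 9]{DWZ23} for noisy feedback.

\subsection{Lower bounds}
\begin{theorem}[Stochastic regret of robust algorithms]\label{thm:lbs}
There are constants $c,d_0>0$ such that, for all $d\ge d_0$ and $K\ge d+1$, some $\cA\subseteq\re^d$ with at most $K$ actions has the following property. Let $0<\sigma\le1$ and $0<\Delta\le\sigma/20$. There is a stochastic environment with zero-mean noise, maximum variance $\sigma^2$, $\Dm=\Delta$ and $c^*\le2d/\Delta$ in which
\[
R_T\ge c\,\frac{\sigma^2dq}{\Delta}\log\frac{T\Delta}{4B}
\]
for every $B\ge1$ and every algorithm whose regret at horizon $T$ is at most $B$ in all adversarial environments with $\xi_t=0$.
\end{theorem}
For $B=O(T^{1-\epsilon})$ and large $T$, this bound is $\Omega(\epsilon\sigma^2dq\log T/\Delta)$, and hence $\Omega(\epsilon q\cdot\sigma^2c^*\log T)$.

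\begin{theorem}[Adversarial regret]\label{thm:lba}
For every $d\ge2$, there is a compact $\cA\subseteq\re^d$ such that, for $T\ge\max\{d^4,2^{32}\}$, every algorithm has $R_T=\Omega(d\sqrt{T\log T})$ in some oblivious environment with noisy losses.
\end{theorem}

\subsection{Proof sketch}
Complete proofs of all statements are in the appendix. The upper bounds rest on two lemmas.

\begin{lemma}\label{lem:master}
For every $a\in\cA$ and every stopping time $\tau\le T$, Algorithm~\ref{alg} satisfies
\[
\E\Big[\sum_{t\le\tau}(f_t(a_t)-f_t(a))\Big]\le288\,\E\big[\sqrt{\Gamma G_\tau}\big]+2^{13}\Gamma+2 .
\]
\end{lemma}
By \eqref{eq:lev}, we have $\|\hat\ell_t-m_t\|_{N_t}^2=O(g_t(m_t))$, with no factor of $d$. Lemma~\ref{lem:psi} then gives stability terms $O(\rho g_t(m_t)/\beta_t)$ and a penalty term $O(\beta_{\tau+1}n\log T)$, which \eqref{eq:beta} balances.

The second lemma is a standard tracking bound \citep{HW01}.
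\begin{lemma}\label{lem:track}
For all $v_1,\dots,v_T$ in the unit ball,
$G_T\le4\sum_tg_t(v_t)+8\sum_{t<T}\|v_{t+1}-v_t\|_2+2$.
\end{lemma}

\paragraph{Proof sketch of Theorems~\ref{thm:adv} and \ref{thm:sto}}
Taking $v_t$ constant, equal to $\ell_t$, or zero gives the three data-dependent bounds. In a stochastic environment, $b_t=1$ requires one of $a_t,a'_t$ to be suboptimal. Taking $v_t=\ell^*$ therefore gives $\E[G_T]=O(\sigma^2R_T/\Dm+1)$, and we solve the resulting inequality for $R_T$.

\paragraph{Proof sketch of Theorem~\ref{thm:ext}}
For (a), we switch to the other algorithm once the bound of Lemma~\ref{lem:master} reaches $B$. For (b), we first play the empirically best action and explore according to an estimated optimal allocation. The exploration rate keeps all estimated cumulative gaps positive, which protects against adversaries. Algorithm~\ref{alg} takes over if this becomes too costly.

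\paragraph{Proof sketch of Theorems~\ref{thm:lbs} and \ref{thm:lba}}
During rounds $(\tau,2\tau]$, the adversary favors a hidden random action. It chooses a perturbation whose posterior mean is zero, so the player's observations have \emph{exactly} the same law as in the stochastic environment. The hidden action keeps its advantage until $\Omega(q)$ nats about it have been revealed, and each suboptimal play reveals $O(\Delta^2/(d\sigma^2))$ nats. A robust player must therefore make $\Omega(dq\sigma^2/\Delta^2)$ suboptimal plays in each of logarithmically many windows. For Theorem~\ref{thm:lba}, we place $\Theta(\log T)$ hard problems at successively finer scales on a paraboloid, so that one action is nearly optimal for all of them.

\begin{thebibliography}{99}\small
\bibitem[Auer and Chiang(2016)]{AC16} P.~Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. \emph{COLT}, 2016.
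\bibitem[Bubeck et~al.(2012)]{BCK12} S.~Bubeck, N.~Cesa-Bianchi, and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.
\bibitem[Dann et~al.(2023)]{DWZ23} C.~Dann, C.-Y. Wei, and J.~Zimmert. A blackbox approach to best of both worlds in bandits and beyond. \emph{COLT}, 2023. arXiv:2302.09739.
\bibitem[Foster et~al.(2020)]{Fos20} D.~Foster, C.~Gentile, M.~Mohri, and J.~Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.
\bibitem[Herbster and Warmuth(2001)]{HW01} M.~Herbster and M.~Warmuth. Tracking the best linear predictor. \emph{JMLR}, 2001.
\bibitem[Ito(2021)]{Ito21} S.~Ito. Hybrid regret bounds for combinatorial semi-bandits and adversarial linear bandits. \emph{NeurIPS}, 2021.
\bibitem[Ito(2024)]{Ito24} S.~Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. \emph{NeurIPS}, 2024.
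\bibitem[Ito and Takemura(2023a)]{IT23a} S.~Ito and K.~Takemura. Best-of-three-worlds linear bandit algorithm with variance-adaptive regret bounds. \emph{COLT}, 2023. arXiv:2302.12370.
\bibitem[Ito and Takemura(2023b)]{IT23b} S.~Ito and K.~Takemura. An exploration-by-optimization approach to best of both worlds in linear bandits. \emph{NeurIPS}, 2023.
\bibitem[Ito et~al.(2024)]{ITH24} S.~Ito, T.~Tsuchiya, and J.~Honda. Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. \emph{COLT}, 2024.
\bibitem[Lattimore and Szepesv\'ari(2017)]{LS17} T.~Lattimore and C.~Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
\bibitem[Lee et~al.(2021)]{Lee21} C.-W. Lee, H.~Luo, C.-Y. Wei, M.~Zhang, and X.~Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. \emph{ICML}, 2021.
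\bibitem[Lee and Sidford(2019)]{LeeS19} Y.~T. Lee and A.~Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.
\bibitem[Lewis(1978)]{Lew78} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 1978.
\bibitem[Li et~al.(2019)]{LWZ19} Y.~Li, Y.~Wang, and Y.~Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. \emph{COLT}, 2019.
\bibitem[Rakhlin and Sridharan(2013)]{RS13} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem[Wei(2026)]{Wei26} C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.
\bibitem[Wei and Luo(2018)]{WL18} C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
\bibitem[Zhang(2026)]{Zha26} M.~Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.
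\bibitem[Zhao and Tan(2026)]{ZT26} C.~Zhao and V.~Y.~F. Tan. Best-of-both-worlds FTRL for linear bandits: The interplay of information acquisition, corruption, and geometry. arXiv:2611.01299, 2026.
\bibitem[Zhu et~al.(2022)]{Zhu22} Y.~Zhu, D.~Foster, J.~Langford, and P.~Mineiro. Contextual bandits with large action spaces: Made practical. \emph{ICML}, 2022.
\bibitem[Zimmert and Seldin(2021)]{ZS21} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 2021.
\end{thebibliography}

\appendix
\section{Related Work}
\paragraph{Best-of-Both-Worlds Algorithms}
The self-bounding technique comes from \citet{WL18} and \citet{ZS21}. When $K=d+1$, our sampling rule reduces to FTRL with the log-barrier, the regularizer used by \citet{WL18}. Exploration by an estimated optimal allocation, as in Theorem~\ref{thm:ext}(b), appears in \citet{LS17}, \citet{Lee21} and \citet{ZT26}. The last of these also controls inverse moments of estimated cumulative gaps, as our proof does.

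\paragraph{Sampling Rules and Estimators}
The rule $dp=dw_s/s$ is related to inverse-gap weighting with a reweighted design, used for stochastic contextual bandits by \citet{Fos20} and \citet{Zhu22}. Centering an estimator with an independent copy of the action appears in \citet{Wei26}. The factor $b_t$ has an effect similar to the variance reduction in the VR-SCRiBLe algorithm of \citet{DWZ23}, whose data-dependent bounds carry the factor $d^2\vartheta$.

\paragraph{Lower Bounds}
Changing the environment in a poorly explored time window is an idea of \citet{AC16}, also used by \citet{Lee21}. Their results give an extra $\log T$ under high-probability or expected-hindsight-regret requirements. Theorem~\ref{thm:lbs} assumes only a bound on $R_T$. The quantity $\log(K/d)$ appears in the minimax bounds of \citet{Ito24}. \citet{LWZ19} showed that a $\sqrt{\log T}$ factor is necessary when action sets change over time, whereas the set in Theorem~\ref{thm:lba} is fixed.

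\section{Pseudocode of the proposed algorithm}\label{app:code}
\begin{algorithm}[H]
\caption{Optimistic FTRL with Lewis weights}\label{alg}
\begin{algorithmic}[1]
\STATE Set $L_0=0$ and $m_1=0$. Define $\Phi$ and $w_s$ by \eqref{eq:fin} if $q<n$ and by \eqref{eq:inf} otherwise.
\FOR{$t=1,\dots,T$}
\STATE Set $\beta_t$ by \eqref{eq:beta}. Obtain $s_t$ and $p_t$ from Lemma~\ref{lem:psi} with $L=(L_{t-1}+m_t)/\beta_t$.
\STATE Draw independent pairs $(y_t,a_t)$ and $(y'_t,a'_t)$. Play $a_t$ and observe $f_t(a_t)$.
\STATE Compute $\hat\ell_t$ by \eqref{eq:est} and $m_{t+1}$ by \eqref{eq:m}. Set $L_t=L_{t-1}+\hat\ell_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Proof of Lemma~\ref{lem:lewis}}
The objective is strictly convex in $M$. Its integral term is at least a positive constant times $\lambda_{\max}(M)^{r/2}$, because $\min_{\|v\|_2=1}\int|\ip{v}{\bar x}|^rd\nu>0$. The objective thus diverges when an eigenvalue of $M$ tends to $0$ or $\infty$, and a unique minimizer exists. Setting the gradient to zero gives the first identity in \eqref{eq:lewis}. Multiplying by $M$ and taking the trace gives the second.

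For the upper bound on $F_r(\phi\nu)$, evaluate its objective at $M$. For the lower bound, take any $M'\succ0$, and put $D=M^{-1/2}M'M^{-1/2}$ and $v=M^{1/2}\bar x/\|\bar x\|_M$. Then $\|v\|_2=1$ and $\int vv^\top d\omega=I$. Using $y\ge1+\log y$ and then Jensen's inequality $\log(v^\top Dv)\ge v^\top(\log D)v$, we get
\[
\frac1r\int\|\bar x\|_{M'}^r\,\phi\,d\nu=\frac1r\int\phi\,(v^\top Dv)^{r/2}d\omega\ge\frac nr+\frac1r\int\log\phi\,d\omega+\frac12\log\det D .
\]
Subtract $\frac12\log\det M'$ and use $F_r(\nu)=\frac nr-\frac12\log\det M$. \qed

\section{Proof of Lemma~\ref{lem:pot}}
The total mass is $2n$ by \eqref{eq:lewis}. Put $z=s'/s$ and apply Lemma~\ref{lem:lewis} with $\phi=z^{-\rho}$. In case \eqref{eq:inf}, we have $\rho=2n$ and $r=n$, which gives \eqref{eq:sand} directly. In case \eqref{eq:fin}, we have $r=\rho$, and the additional terms satisfy $-\log z\le(z^{-\rho}-1)/\rho$. So \eqref{eq:sand} holds there too.

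To prove \eqref{eq:lev}, write $u=u(x)=\bar x/s(x)$ and let $M$ be the minimizer defining $\Phi(s)$. By \eqref{eq:lewis},
\begin{equation}\label{eq:iso}
\int\frac{uu^\top}{\|u\|_M^2}\,d\omega=M^{-1}.
\end{equation}

\paragraph{Case \eqref{eq:fin}}
Here $\omega(a)=\|u(a)\|_M^\rho$, so \eqref{eq:iso} reads $\sum_a\omega(a)^{1-2/\rho}u(a)u(a)^\top=M^{-1}$. Each summand is at most $M^{-1}$, which gives $\omega(a)\le1$ and thus $\|u(a)\|_M\le1$. Since $w_s(a)$ is at least each of $\omega(a)$ and $n/K$, and $\rho=2\log(eK/n)$,
\[
w_s(a)\ge\omega(a)^{1-2/\rho}(n/K)^{2/\rho}\ge\omega(a)^{1-2/\rho}/e .
\]
Hence $N_s\succeq M^{-1}/e$ and $\|u(a)\|_{N_s^{-1}}^2\le e$. For $x\in\cX$, the vector $u(x)$ is a convex combination of the $u(a)$, so \eqref{eq:lev} follows.

\paragraph{Case \eqref{eq:inf}}
Here $d\omega=\|u\|_M^n\,d\mu$ with $d\mu=s^{-n}dx$. The set $U=u(\cX)$ is the section of the cone generated by $\{\bar x:x\in\cX\}$ by the hyperplane $\ip{s}{\cdot}=1$. It is a convex body of dimension $d$. For a Borel set $E\subseteq\cX$, the pyramid with apex $0$ and base $u(E)$ is $\{t\bar x:x\in E,\ 0\le t\le1/s(x)\}$, which has volume $\mu(E)/n$. Hence $\mu(E)$ is proportional to the $d$-dimensional volume of $u(E)$.

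Let $u^*$ maximize $\|\cdot\|_M$ on $U$, with value $R$. The set $\frac34u^*+\frac14U\subseteq U$ has a fraction $4^{-d}$ of the volume of $U$, and its points have norm at least $R/2$. Thus $n=\omega(\cX)\ge(R/2)^n4^{-d}\mu(\cX)$. For $E=\{x:\|u(x)\|_M<R/16\}$, it follows that
\[
\omega(E)\le(R/16)^n\mu(\cX)\le n\,4^d8^{-n}\le n2^{-n}\le1/2 .
\]
Since $uu^\top/\|u\|_M^2\preceq M^{-1}$, the set $E$ contributes at most $M^{-1}/2$ to \eqref{eq:iso}. Therefore
\[
N_s\succeq2\Big(\frac R{16}\Big)^2\int_{\cX\setminus E}\frac{uu^\top}{\|u\|_M^2}\,d\omega\succeq\Big(\frac R{16}\Big)^2M^{-1}.
\]
Together with $\|u\|_M\le R$, this proves \eqref{eq:lev}. \qed

\section{Proof of Lemma~\ref{lem:psi}}
By \eqref{eq:lev} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ratio}
|h(x)|/s(x)\le16\|h\|_{N_s}\qquad(h\in\re^n,\ x\in\cX).
\end{equation}
From \eqref{eq:sand}, the inequality $\log z\le z-1$, and \eqref{eq:scalar}, we get
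\begin{equation}\label{eq:taylor}
0\le\Phi(s+h)-\Phi(s)+\int\frac hs\,dw_s\le2\rho\|h\|_{N_s}^2 .
\end{equation}
The left inequality holds whenever $s+h\in\cS$. The right one holds whenever $\|h\|_{N_s}\le1/(64\rho)$, since then $|h/s|\le1/(4\rho)$ on $\cX$ by \eqref{eq:ratio}, and in particular $s+h\in\cS$. So $\Phi$ is convex and differentiable.

The objective in \eqref{eq:psi} is therefore concave in $\lambda$, with derivative $1-\int s^{-1}dw_s$ at $s=L-\lambda\one$. Let $\delta=\min_\cX s$. We have $\int s^{-1}dw_s\le2n/\delta$. Also, \eqref{eq:ratio} with $h=\one$ gives
\[
\delta^{-2}\le256\int s^{-2}dw_s\le256\,\delta^{-1}\int s^{-1}dw_s .
\]
The derivative is thus positive for $\delta>2n$ and negative for $\delta<1/256$. Hence the maximum is attained, and $\int s^{-1}dw_s=1$ at every maximizer.

(i) For $L=0$, this condition forces $\lambda=-2n$, so $\Psi(0)=0$. For any $\lambda'$ with $L+h-\lambda'\one\in\cS$, the left inequality of \eqref{eq:taylor} gives $\Phi(L+h-\lambda'\one)\ge\Phi(s)-h(x(L))+\lambda'-\lambda$. Rearrange and maximize over $\lambda'$.

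(ii) Use the same $\lambda$ in the definition of $\Psi(L+h)$, and apply the right inequality of \eqref{eq:taylor}.

(iii) Apply the left inequality of \eqref{eq:sand} at $2n\one$, and then $\log y\le y/T-1+\log T$:
\[
\Psi(L)\le\lambda+2n+\int\log\frac{s}{2n}\,dw_{2n\one}\le\lambda+\frac{s(x(0))}{T}+2n\log T.
\]
Adding $(1-\frac1T)s(a)\ge0$ to the right side proves the claim. \qed

\section{Proof of Lemmas~\ref{lem:master} and \ref{lem:track}}
\paragraph{Proof of Lemma~\ref{lem:master}}
We first compute the mean of $\hat\ell_t$. By the definitions of $N_t$ and $p_t$, we have $\E_t[k_t(y_t)\bar y_t^\top]=I$. Applying this to $\one$ gives $\E_t[k_t(y_t)]=\one$. Let $h=(\ell_t-m_t,\xi_t)\in\re^n$. The vector $(1-b_t)h(a_t)(k_t(y_t)-k_t(y'_t))$ changes sign when the two pairs are exchanged, so its mean is zero. Since $a_t$ has conditional mean $y_t$,
\[
\E_t[\hat\ell_t-m_t]=\E_t\big[h(a_t)(k_t(y_t)-k_t(y'_t))\big]=h-h(x_t)\one .
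\]
Thus $\E_t[\hat\ell_t]$ differs from $\ell_t$ by a constant function, and
\begin{equation}\label{eq:unb}
\E_t[\hat\ell_t(x_t)-\hat\ell_t(x)]=\ip{\ell_t}{x_t-x}\qquad(x\in\cX).
\end{equation}
These variables are bounded for fixed $T$, by induction on $t$ using \eqref{eq:ratio} and $\min_\cX s_t\le2n$.

By \eqref{eq:lev}, $\|k_t(y)\|_{N_t}\le16$. As $g_t(m_t)\le4$, we get $\|\hat\ell_t-m_t\|_{N_t}\le32\sqrt{g_t(m_t)}\le64\le\beta_t/(64\rho)$. Put $\Psi_t(L)=\beta_t\Psi(L/\beta_t)$. Parts (ii) and (i) of Lemma~\ref{lem:psi} give
\begin{align*}
\Psi_t(L_t)&\ge\Psi_t(L_{t-1}+m_t)+(\hat\ell_t-m_t)(x_t)-2^{11}\rho\,g_t(m_t)/\beta_t\\
&\ge\Psi_t(L_{t-1})+\hat\ell_t(x_t)-2^{11}\rho\,g_t(m_t)/\beta_t .
\end{align*}
By (i), $\Psi$ is concave with $\Psi(0)=0$, so $\beta_{t+1}\ge\beta_t$ implies $\Psi_{t+1}\ge\Psi_t$. Let $x^*=(1-\frac1T)a+\frac1Tx(0)$. Summing over $t\le\tau$ and applying (iii) to $\Psi_{\tau+1}(L_\tau)$, we obtain
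\[
\sum_{t\le\tau}\big(\hat\ell_t(x_t)-\hat\ell_t(x^*)\big)\le2n\beta_{\tau+1}\log T+2^{11}\rho\sum_{t\le\tau}\frac{g_t(m_t)}{\beta_t}.
\]
The first term equals $2^{13}\Gamma+32\sqrt{\Gamma G_\tau}$. Since $G_t\le G_{t-1}+4$, we have $\beta_t\ge16\sqrt{\rho G_t/(n\log T)}$. The second term is therefore at most $128\sqrt\Gamma\sum_{t\le\tau}g_t(m_t)/\sqrt{G_t}\le256\sqrt{\Gamma G_\tau}$, with $0/0=0$.

Now take expectations, using \eqref{eq:unb}, $\E_t[a_t]=x_t$, and the fact that $\{t\le\tau\}$ is determined before round $t$. Replacing $x^*$ by $a$ costs at most $2$. \qed

\paragraph{Proof of Lemma~\ref{lem:track}}
Let $\delta_t=b_t(\ip{m_t}{a_t}-f_t(a_t))$ and $\delta'_t=b_t(\ip{v_t}{a_t}-f_t(a_t))$. Projection does not increase distances and $\|a_t\|_2\le1$, so
\[
\|m_{t+1}-v_t\|_2^2-\|m_t-v_t\|_2^2\le-2\delta_t(\delta_t-\delta'_t)+\delta_t^2\le-\tfrac12g_t(m_t)+2g_t(v_t).
\]
Sum over $t$, using $\|m_{t+1}-v_{t+1}\|_2^2\le\|m_{t+1}-v_t\|_2^2+4\|v_{t+1}-v_t\|_2$ and $\|m_1-v_1\|_2\le1$. \qed

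\section{Proof of Theorems~\ref{thm:adv} and \ref{thm:sto}}\label{app:upper}
Lemma~\ref{lem:master} and Jensen's inequality give
\begin{equation}\label{eq:master}
R_T=O\big(\sqrt{\Gamma\,\E[G_T]}+\Gamma\big).
\end{equation}
We may assume $R_T\ge0$. We use the fact that $x\le\sqrt{\alpha x}+\beta$ implies $x\le\alpha+2\beta$, and the inequality
\begin{equation}\label{eq:g}
g_t(v)\le2\|\ell_t-v\|_2^2+2b_t\varepsilon_t(a_t)^2 .
\end{equation}

\paragraph{Adversarial regime}
We always have $G_T\le4T$. The minimizer in the definition of $Q$ lies in the unit ball. Taking it as $v_t$ in Lemma~\ref{lem:track} gives $\E[G_T]\le8(Q+W)+2$. Taking $v_t=\ell_t$ gives $\E[G_T]\le8(P+W)+2$. For nonnegative losses, taking $v_t=0$ gives
\[
\E[G_T]\le4\,\E\Big[\sum_tf_t(a_t)\Big]+2=4(L^*+R_T)+2 .
\]
Substituting each of these bounds into \eqref{eq:master} proves Theorem~\ref{thm:adv}.

\paragraph{Corrupted stochastic regime}
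Take $v_t=\ell^*$. By \eqref{eq:g}, $\|\ell_t-\ell^*\|_2\le2$, and the conditional independence of $f_t$ and $(a_t,a'_t)$,
\[
\E[G_T]\le16C+8\sum_t\sigma_t^2\,\E[b_t]+2 .
\]
With $b_t\le1$, this gives the first claim of Theorem~\ref{thm:sto}. Since $a_t$ and $a'_t$ have the same law, $\E[b_t]\le2\Pr[a_t\ne a^*]$. Moreover, $R_T\ge R_T(a^*)\ge\Dm\sum_t\Pr[a_t\ne a^*]-2C$. Hence
\[
\E[G_T]\le16C+\frac{16\sigma^2}{\Dm}(R_T+2C)+2 .
\]
Substituting into \eqref{eq:master} and solving for $R_T$ proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:ext}}
In rounds in which Algorithm~\ref{alg} is not running, put $b_t=0$. Lemma~\ref{lem:track} and all the bounds on $\E[G_T]$ in Appendix~\ref{app:upper} remain valid. To retain Theorems~\ref{thm:adv} and~\ref{thm:sto}, it therefore suffices to check \eqref{eq:master}.

\subsection*{Part (a)}
Run Algorithm~\ref{alg} through the first round $\tau$ with $\Gamma G_\tau\ge B^2$, where $\tau=T$ if there is none. Then start the given algorithm. Its conditional regret in the remaining rounds is at most $B$, because an environment can be padded with zero losses. It thus contributes at most $B\Pr[\tau<T]\le\E[\sqrt{\Gamma G_\tau}]$, and Lemma~\ref{lem:master} gives \eqref{eq:master}. Since $\Gamma G_T=\Gamma G_\tau\le B^2+4\Gamma$, we also get $R_T=O(B+\Gamma)$.

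\subsection*{Part (b)}
By decreasing $\gamma=\gamma_T$, we may assume $\gamma\le1+\log\log T$. The algorithm has three stages.

\paragraph{Stage 1}
Play each action $N=\lfloor\sqrt{\log T}/K\rfloor$ times. Let $\tilde\ell$ be the least-squares estimate, projected onto the unit ball. Let $\tilde\sigma^2$ be $1/\gamma$ plus the largest empirical variance of an action. Let $z$ minimize $\ip{\tilde\ell}{a}$, and put $\tilde\Delta(a)=\ip{\tilde\ell}{a-z}$. Choose $\nu\ge0$ to minimize $\sum_a\nu_a\tilde\Delta(a)$ subject to $H=H_\nu\succ0$ and
\[
\sum_a\nu_a\le\sqrt\gamma,\qquad\max\{\|a\|_{H^{-1}},\|z\|_{H^{-1}}\}\le\tilde\Delta(a)\quad(a\ne z).
\]
If $N=0$, $z$ is not unique, or the constraints are infeasible, go to Stage 3. Otherwise put $\mu_a=\nu_a(\tilde\sigma^2+\|a\|_{H^{-1}})$, so that $\sum_a\mu_a\le4\sqrt\gamma$.

The vectors $(a-z)/\tilde\Delta(a)$ lie in the ellipsoid $\{v:\ip{\tilde\ell}{v}=1,\ \|v\|_{H^{-1}}\le2\}$. Choose a set $\cV$ whose convex hull contains these vectors, with
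\[
|\cV|\le\min\{K,5^d\},\qquad\ip{\tilde\ell}{v}=1,\qquad\|v\|_{H^{-1}}\le4\quad(v\in\cV).
\]
One can take either the vectors themselves, or a $\frac12$-net of the ellipsoid's relative boundary, in its own norm, dilated by $2$ about its center. Put $r=2+\log|\cV|$ and $\alpha=2^{10}r$.

\paragraph{Stage 2}
Initialize $X_v=\sqrt{\log T}$ for $v\in\cV$, and write $Z=(\sum_vX_v^{-r})^{-1/r}\le\min_vX_v$. The stage continues while $Z\ge4\alpha\sqrt\gamma$ and fewer than $\gamma\log T$ probes have been made. In each round, play action $a$ as a \emph{probe} with probability $\alpha\mu_a/Z$, and play $z$ with the remaining probability. Then add $1+D_v$ to $X_v$, where $D_v=0$ if there was no probe, and
\[
D_v=\frac{Z\nu_a}{\alpha\mu_a}\,v^\top H^{-1}a\,\big(f_t(a)-\ip{\tilde\ell}{a}\big)
\]
after a probe of $a$.

\paragraph{Stage 3}
Run Algorithm~\ref{alg}, or its variant from (a), on any remaining rounds.

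\paragraph{Arbitrary environments}
Condition on Stage 1. From the definitions, $|D_v|\le8Z/\alpha$ and $\E_t[1+D_v]=\ip{\ell_t}{v}$. The relative increment $y_v=(1+D_v)/X_v$ satisfies $|y_v|\le9/\alpha\le1/(4r)$, so $X_v$ stays positive. Summing over Stage 2 gives $\E[\sum_t\ip{\ell_t}{v}]\ge-\sqrt{\log T}$ for all $v\in\cV$. By taking convex combinations, $\E[\sum_t\ip{\ell_t}{z-a}]\le2\sqrt{\log T}$ for all $a\in\cA$.

Each probe and each round of Stage 1 adds at most $2$ to the regret. The first two stages thus contribute $O(\gamma\log T)$, and \eqref{eq:master} holds with this additional term.

\paragraph{Stochastic environments}
Fix the environment, let $\sigma^2$ be its largest variance, and let $T\to\infty$. Let $\mathcal G$ be the event that
\[
\|\tilde\ell-\ell^*\|_2\le1/\gamma\quad\text{and}\quad\sigma^2+\gamma^{-2}\le\tilde\sigma^2\le\sigma^2+2/\gamma .
\]
By Chebyshev's inequality, $\Pr[\mathcal G^c]$ is at most an instance-dependent constant times $\gamma^2/N$, which is $o(1/\gamma)$.

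Condition on an outcome of Stage 1 in $\mathcal G$. For large $T$, we have $z=a^*$ and $\tilde\Delta(a)/\Delta(a)\in[\frac12,2]$ for $a\ne a^*$. Take a fixed allocation of cost at most $2c^*$ in \eqref{eq:cstar}, double it, and add a large fixed weight on $a^*$. The result is feasible in Stage 1 for large $T$, so $\sum_a\nu_a\Delta(a)=O(c^*)$. The Cauchy--Schwarz inequality and $\sum_a\nu_a\|a\|_{H^{-1}}^2=d$ then give
\begin{equation}\label{eq:cost}
\sum_a\mu_a\Delta(a)=O\big(\tilde\sigma^2c^*+\sqrt{dc^*}\big).
\end{equation}

Since $H\preceq\sqrt\gamma I$, we have $\|v\|_2\le4\gamma^{1/4}$ for $v\in\cV$. Hence $\ip{\ell^*}{v}\in[\frac12,2]$ for large $T$, and $\E_t[y_v]\ge1/(2X_v)$. Each residual $f_t(a)-\ip{\tilde\ell}{a}$ has second moment at most $\tilde\sigma^2$, so
\[
\E_t[D_v^2]\le\frac Z\alpha\sum_a\nu_a(v^\top H^{-1}a)^2\le\frac{16Z}{\alpha},\qquad
\E_t[y_v^2]\le\frac{2+32Z/\alpha}{X_v^2}\le\frac{33}{\alpha X_v}.
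\]
Let $Z'$ be the next value of $Z$. The numbers $\pi_v=(Z/X_v)^r$ sum to one, so $\sum_v\pi_v^{1+1/r}\ge|\cV|^{-1/r}\ge1/e$. By \eqref{eq:scalar},
\begin{equation}\label{eq:drift}
\E_t\big[(Z'/Z)^{-r}\big]=\sum_v\pi_v\E_t[(1+y_v)^{-r}]\le1-\frac r4\sum_v\frac{\pi_v}{X_v}\le1-\frac r{4eZ}.
\end{equation}
Using $\log x\le x-1$, we deduce $\E_t[\log(Z'/Z)]\ge1/(4eZ)$. Initially $Z\ge\sqrt{\log T}/e\ge1$, and at the end $\E[Z]\le\E[X_v]\le\sqrt{\log T}+2T$. Therefore the expected sum of $1/Z$ over Stage 2 is $O(\log T)$. By \eqref{eq:cost}, the regret of Stage 2 is
\[
O\big(r(\tilde\sigma^2c^*+\sqrt{dc^*})\log T\big).
\]

It remains to show that everything else contributes $o(\log T)$. The expected number of probes is $O(\alpha\sqrt\gamma\log T)$, so the probe limit is reached with probability $o(1)$. By \eqref{eq:drift}, $Z^{-r}$ is a nonnegative supermartingale, so $Z$ falls below $4\alpha\sqrt\gamma$ with probability at most $(4e\alpha\sqrt{\gamma/\log T})^r=o(1)$. Thus Stage 3 is reached with probability $o(1)$, and by Theorem~\ref{thm:sto} its conditional regret is at most an instance-dependent constant times $\log T$. Stage 1 costs at most $2\sqrt{\log T}$. On $\mathcal G^c$, Stage 2 contributes $\Pr[\mathcal G^c]\cdot O(\gamma\log T)=o(\log T)$. \qed

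\section{Proof of Theorem~\ref{thm:lbs}}
For two distributions on $\{\pm\sigma\}$ with means $x$ and $y$, bounding the KL divergence by the $\chi^2$ divergence gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\le\frac{(x-y)^2}{\sigma^2-y^2}.
\end{equation}
Put $m=d-1$, $k=\lfloor2^{-12}m\rfloor$, $K'=\min\{K-1,\lfloor\exp(2^{-12}m)\rfloor\}$ and $\Lambda=\log(16K'/m)$. For large $d_0$, we have $k\ge1$, $k=\Omega(d)$, $K'\ge d$, $\Lambda\ge4\log2$ and $\Lambda=\Omega(q)$.

\begin{lemma}\label{lem:code}
There are unit vectors $v_1,\dots,v_{K'}$ that affinely span $\re^m$ and have the following property. For every subspace of dimension at most $k$, at most $m/16$ of them have a projection onto it of squared norm greater than $1/2$.
\end{lemma}
\begin{proof}
Draw the vectors independently and uniformly from the sphere. They affinely span $\re^m$ almost surely. It suffices to treat subspaces of dimension exactly $k$. By the volume bound, the set of $m\times k$ matrices with orthonormal columns contains a $\frac15$-net, in operator norm, of size at most $11^{mk}$. Since $1/\sqrt2-1/5>1/2$, failure implies that some $U$ in the net has $\|U^\top v_i\|_2>1/2$ for at least $\lceil m/16\rceil$ indices $i$.

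Fix $U$. A $\frac12$-net of the unit sphere of $\re^k$, together with the spherical cap bound $\Pr[\ip{v_i}{x}\ge t]\le e^{-mt^2/2}$ for unit $x$, gives $\Pr[\|U^\top v_i\|_2>1/2]\le5^ke^{-m/32}$. Since $K'5^ke^{-m/32}\le e^{-m/64}$, the failure probability is at most
\[
11^{mk}\big(K'5^ke^{-m/32}\big)^{\lceil m/16\rceil}\le\exp\big(m^2(2^{-12}\log11-2^{-10})\big)<1.\qedhere
\]
\end{proof}

\paragraph{The stochastic environment}
Let $\cA$ consist of $0$ and the points $a^{(i)}=(v_i,1)/\sqrt2$. Losses take values in $\{\pm\sigma\}$, with means given by $\ell^*=(0,\dots,0,\sqrt2\Delta)$. The action $0$ is optimal, and every other action has gap $\Delta$. By the Kiefer--Wolfowitz theorem, some probability vector $\nu$ has $\max_a\|a\|^2_{H_\nu^{-1}}\le d$. Scaling it by $2d/\Delta^2$ shows $c^*\le2d/\Delta$.

Fix an integer $\tau$ with $\tau\Delta>B$ and $2\tau\le T$. Let $Y_\tau$ be the expected number of nonzero actions played during $(\tau,2\tau]$ in this environment. We will show that
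\begin{equation}\label{eq:window}
Y_\tau\ge\frac{k\Lambda\sigma^2}{1152\,\Delta^2}.
\end{equation}

\paragraph{The adversarial environments}
For each $j\in\{1,\dots,K'\}$, environment $j$ agrees with the stochastic one up to round $\tau$ and has zero losses after round $2\tau$. In between, losses take values in $\{\pm\sigma\}$ with
\[
\ell_t=\sqrt2\Delta\,(-12\,\Pi_tv_j,\ 1),\qquad\text{so that}\qquad\ip{\ell_t}{a^{(i)}}=\Delta\big(1-12\ip{\Pi_tv_j}{v_i}\big).
\]
Here $\Pi_t$ is an orthogonal projection, defined recursively as follows. Let $J$ be a uniformly random index, and let $\cH_t=(a_i,f_i(a_i))_{i\le t}$ be the history in environment $J$. By Bayes' rule, the law of $J$ given $\cH_{t-1}$ is a function of $\cH_{t-1}$ determined by the earlier rounds of the construction. Conditioning further on $a_t$ does not change it. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $v_J$ under this law. Then $\Pi_t$ projects onto the orthogonal complement of the span of $\mu_t$ and the top $k-1$ eigenvectors of $\Sigma_t$.

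Each environment is valid, because the means have absolute value at most $13\Delta<\sigma$ and $\|\ell_t\|_2\le\sqrt{290}\,\Delta<1$. Since $\operatorname{tr}\Sigma_t\le1$, we have
\begin{equation}\label{eq:proj}
\Pi_t\mu_t=0,\qquad\Pi_t\Sigma_t\Pi_t\preceq I/k .
\end{equation}

\paragraph{Information revealed}
Let $t\le2\tau$. By the first part of \eqref{eq:proj}, the mean of $f_t(a_t)$ given $(\cH_{t-1},a_t)$ is $\ip{\ell^*}{a_t}$. A distribution on $\{\pm\sigma\}$ is determined by its mean. So, after averaging over $J$, the history $\cH_{2\tau}$ has the same law as in the stochastic environment. In particular, the player's expected total loss is nonnegative, and the expected number of nonzero plays in the window is $Y_\tau$.

Within the window, the second part of \eqref{eq:proj} shows that the conditional variance of $\ip{\ell_t}{a_t}$ is at most $144\Delta^2/k$. This variance is zero when $a_t=0$. The chain rule for mutual information, \eqref{eq:kl} and $\sigma^2-\Delta^2\ge\sigma^2/2$ give
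\[
I(J;\cH_{2\tau})\le\frac{288\Delta^2}{k\sigma^2}\,Y_\tau .
\]

\paragraph{Regret against the hidden action}
Suppose that \eqref{eq:window} fails. Then $I(J;\cH_{t-1})\le\Lambda/4$ for all $t\le2\tau$. For $t$ in the window, the set $S_t=\{i:\|\Pi_tv_i\|_2^2<1/2\}$ is determined by $\cH_{t-1}$, and $|S_t|\le m/16$ by Lemma~\ref{lem:code}. If $J$ were independent of $\cH_{t-1}$, the event $J\in S_t$ would have probability at most $e^{-\Lambda}$. The data-processing inequality therefore gives
\[
\Lambda\Pr[J\in S_t]-\log2\le I(J;\cH_{t-1})\le\Lambda/4 .
\]
Hence $\Pr[J\in S_t]\le1/2$ and $\E\|\Pi_tv_J\|_2^2\ge1/4$. The expected total loss of $a^{(J)}$ is then at most $\tau\Delta+\tau\Delta(1-3)=-\tau\Delta$. So for some $j$, the regret against $a^{(j)}$ in environment $j$ is at least $\tau\Delta>B$. This contradiction proves \eqref{eq:window}.

Finally, let $\tau_0=\lfloor B/\Delta\rfloor+1\le2B/\Delta$. At least $\log_2(T\Delta/(4B))$ of the disjoint windows $(2^i\tau_0,2^{i+1}\tau_0]$, $i\ge0$, end by round $T$. By \eqref{eq:window}, each of them contributes $\Omega(dq\sigma^2/\Delta)$ to the regret in the stochastic environment. \qed

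\section{Proof of Theorem~\ref{thm:lba}}
Put $m=d-1$ and $\cA=\{(x,\|x\|_2^2)/\sqrt2:x\in\re^m,\ \|x\|_2\le1\}$. Set
\[
J=\lfloor\tfrac1{32}\log_2T\rfloor\ge1,\qquad\tau=\lfloor T/J\rfloor,\qquad\delta=\frac{m}{14\sqrt\tau}.
\]
Since $m\le T^{1/4}$ and $16^J\le T^{1/8}$, we have $16^J\delta\le\sqrt{2J}\,16^{-J}/14\le1/6$.

Draw $\zeta_1,\dots,\zeta_J$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Put $c_j=\sum_{i<j}4^{-i}\zeta_i$, so that $\|c_j\|_2\le1/3$. Divide the first $J\tau$ rounds into $J$ phases of length $\tau$, and let all later losses be zero. In phase $j$, the loss of the action indexed by $x$ takes values in $\{\pm1\}$ with mean
\[
\delta\big(\|y\|_2^2-2\ip{\zeta_j}{y}\big)=\delta\big(\|y-\zeta_j\|_2^2-1\big),\qquad y=4^j(x-c_j).
\]
This mean is an affine function of the action. Its absolute value is at most $3\cdot16^j\delta\le1/2$, and its gradient has norm at most $4\cdot16^j\delta\le1$. The environment is thus valid. For $x=c_{J+1}$, we have $\|y-\zeta_j\|_2\le1/3$ in every phase, so this action has expected total loss at most $-\frac89J\tau\delta$.

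We show that the player's expected loss in each phase $j$ is nonnegative. Condition on the earlier phases and on $\zeta_1,\dots,\zeta_{j-1}$. Write $\zeta=\zeta_j$, let $\cH$ be the history of the phase, and let $y_t$ be the value of $y$ played in round $t$. Put $S=\E[\sum_t\|y_t\|_2^2]$, where the sum is over the phase.

The coordinates of $\zeta$ are independent, so $I(\zeta(i);\cH)$ is at most the corresponding mutual information conditional on the other coordinates. By convexity, the latter is at most the average KL divergence between the laws of $\cH$ under $\zeta$ and under $\zeta$ with coordinate $i$ flipped. This flip changes the mean in round $t$ by $4\delta|y_t(i)|/\sqrt m$. The chain rule and \eqref{eq:kl} give
\[
\sum_iI(\zeta(i);\cH)\le22\,\delta^2S/m .
\]
Let $\hat\zeta_t$ be the conditional mean of $\zeta$ given $a_t$ and the history before round $t$. Pinsker's inequality gives $\E\|\hat\zeta_t\|_2^2\le\frac2m\sum_iI(\zeta(i);\cH)\le44\delta^2S/m^2$. Using $2\ip{\hat\zeta_t}{y_t}\le\frac12\|y_t\|_2^2+2\|\hat\zeta_t\|_2^2$, we find that the player's expected loss in the phase is
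\[
\delta\Big(S-2\sum_t\E\ip{\hat\zeta_t}{y_t}\Big)\ge\delta S\Big(\frac12-\frac{88\tau\delta^2}{m^2}\Big)=\delta S\Big(\frac12-\frac{88}{196}\Big)\ge0 .
\]
Hence some fixed choice of $\zeta_1,\dots,\zeta_J$ gives $R_T\ge\frac89J\tau\delta=\Omega(d\sqrt{T\log T})$. \qed

\end{document}
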